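# Count Network Autoregression up to the Unit Root

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasi-maximum likelihood estimator of the linear Poisson network autoregression is known to be asymptotically normal for a fixed stable parameter, under a mixing assumption and with convergent information matrices. We prove that the usual sandwich t and Wald statistics keep their standard limits uniformly up to and including the unit root, without either assumption. At the unit root, inference on the network and momentum effects is valid on every directed network, although the limiting information can be random. Their sum is estimated at rate $\sqrt N\,T$, which gives a unit root test with Gaussian critical values. For each fixed explosive parameter we give an example in which the conclusion fails.

**Keywords:** copula, increasing dimension, mixed normality, quasi-likelihood, uniform inference, unit root.

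**AMS 2020 subject classification:** 62M10.

## 1 Introduction

Counts observed on a network are often very persistent. For infection counts, the boundary of stability corresponds to a reproduction number of one, and one would like to test this value instead of excluding it in advance. This paper develops inference that remains valid on that boundary when the number of nodes $N$ and the number of periods $T$ both grow.

### 1.1 Related work

In fixed dimension, estimators of critical count models have nonstandard limits; see Wei and Winnicki (1990), Ispány, Körmendi and Pap (2014) and Barreto-Souza and Chan (2021). Recent contributions on unit and near-unit roots include Anne et al. (2026) and Lu (2026).

For continuous responses, a growing cross-section can restore normality. Levin, Lin and Chu (2002) show this for independent units. Yu and Lee (2010) and Yu, de Jong and Lee (2012) treat spatial panels with additive i.i.d. innovations and weight matrices whose row and column sums are bounded. Such bounds exclude dominant nodes.

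### 1.2 Network time series

Armillotta and Fokianos (2024), henceforth AF, combined the network autoregression of Zhu et al. (2017) with the copula construction of Fokianos et al. (2020). Their Theorem 3 gives $\sqrt{NT}$ asymptotic normality of the quasi-maximum likelihood estimator (QMLE). It assumes:

- a fixed parameter with $\beta_1+\beta_2<1$;
- $\alpha$-mixing uniformly in $N$ (B1);
- irreducibility and spectral conditions (B2);
- convergence of the normalized information (B3, B3′);
- weak contemporaneous dependence (B4) and a fourth moment bound.

Armillotta and Fokianos (2023) cover nonlinear means, and keep stability, mixing and convergence to a nonsingular information matrix. Khabou et al. (2026) obtain mean-field approximations on block models. To our knowledge, no limit theory for this QMLE covers a growing network at or near the unit root.

### 1.3 Contribution

Theorem 1 removes B1, B2, B3 and B3′, and allows any sequence of parameters with $\beta_1+\beta_2\le1$. Its two side conditions, C3 and C4 below, hold automatically in the setting of AF. Theorem 2 shows that near the unit root even these are unnecessary for $(\beta_1,\beta_2)$. Proposition 4 shows that the parameter range cannot be enlarged by any fixed explosive value. Proposition 5 proves the dependence conditions for Gaussian copulas, for which AF checked B4 by simulation.

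There are two main difficulties. First, the gap between a node and its neighbors must be controlled on an arbitrary directed graph. Proposition 2 does this through a bound for nonreversible Markov chains. Second, dominant nodes make the information random, and the unknown copula leaves no likelihood to work with. We construct a change of measure from the quasi-score and show by coupling that it leaves the information asymptotically unchanged.

The principle that such insensitivity yields mixed normality is due to Sweeting (1980). Our coupling estimate adapts the convex function method of Yamada and Watanabe (1971). Replacing mixing by resampling of past innovations follows Wu (2005).

### 1.4 Outline

Section 2 gives moment bounds, Section 3 the inference results and Section 4 two applications. Proofs are in the Appendix.

**Notation.** We write $|v|$ and $|v|_1$ for the Euclidean and $\ell^1$ norms, $\|X\|_p$ for the $L^p$ norm, and $\|M\|$ and $\|M\|_F$ for the operator and Frobenius norms. The order $\succeq$ is the semidefinite order. Constants $c,C>0$ do not depend on $N$, $T$, the network, the node or the time. Limits are taken as $N\to\infty$ and $T=T_N\to\infty$, at any relative rate.

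## 2 Moment results for count network time series

### 2.1 The linear model

Let $W$ be any nonnegative $N\times N$ matrix with unit row sums and zero diagonal. Let $\Pi_t=(\Pi_{1t},\dots,\Pi_{Nt})$, $t\ge1$, be i.i.d. vectors of unit-rate Poisson processes, independent of $Y_0$. Their coordinates may be dependent, for example through a copula on the waiting times. The model is

$$Y_{it}=\Pi_{it}(\lambda_{it}),\qquad \lambda_t=\beta_0\mathbf 1+GY_{t-1},\qquad G=\beta_1W+\beta_2I. \tag{1}$$

The network, the copula and $\theta_0=(\beta_0,\beta_1,\beta_2)^\top$ may all depend on $N$. Put

$$\rho=\beta_1+\beta_2,\qquad P=G/\rho,\qquad \mu_t=\beta_0\sum_{k=0}^{t-1}\rho^k,\qquad D_t=(I-W)Y_t .$$

Let $\xi_t=Y_t-\lambda_t$ and $e_{it}=\xi_{it}/\sqrt{\lambda_{it}}$. Write $E_t$ for expectation given $\mathcal F_t=\sigma(Y_0,\dots,Y_t)$, and $R_t=E_{t-1}e_te_t^\top$.

**C1.** The parameter $\theta_0$ stays in a compact subset of $(0,\infty)^3$, $\rho\le1$, and $\|Y_{i0}\|_p\le C_p$ for every $p$.

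**C2.** For some fixed $r\ge4$, $\kappa>0$ and summable $(\varphi_h)_{h\ge0}$, almost surely:

- (i) $|R_{ij,t}|\le\varphi_{|i-j|}$;
- (ii) $E_{t-1}|v^\top e_t|^r\le C|v|^r$ for all $v\in\mathbb R^N$;
- (iii) $R_t\succeq\kappa I$.

**C3.** Either $\lim_{k\to\infty}\limsup_{N}\max_{i,j}(G^k)_{ij}=0$, or $\inf_N\beta_0>r/(2r-4)$.

Condition C2(i) is B4. Condition C2(ii) with $r=4$ is the inequality that AF derive from their B4–B5 in order to verify their fourth moment bound. The first alternative in C3 says that the effect of one node on another dies out. It holds if $\rho$ stays away from one. It also holds if $\max_{i,j}W_{ij}\to0$, since $(G^k)_{ij}\le\beta_2^k+\max_{i,j}W_{ij}$.

### 2.2 Bounds that are uniform in the network

**Proposition 1.** Under C1, $\|\lambda_{it}\|_p\le C_p\mu_t$ for every $p$, and

$$E(\mu_t/\lambda_{it})^q\le C_q \tag{2}$$

for $0<q<2\inf_N\beta_0$. Under C1, C2(i) and C3, (2) holds for some $q>r/(r-2)$.

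**Proposition 2.** Let $\mathsf d_k$ be the $i$th row of $(I-W)P^k$, and $\gamma=1/20$. Under C1, for every $W$, $i$ and $K\ge0$,

$$\sum_{k\ge K}|\mathsf d_k|^2\le C(K+1)^{-\gamma}.$$

The elementary estimate $|\mathsf d_k|_1\le C(k+1)^{-1/2}$ would not even give a finite sum.

**Proposition 3.** Under C1–C2, for $0\le K\le t$,

$$\big\|\big((I-W)G^KY_{t-K}\big)_i\big\|_2^2\le C\mu_{t+1}(K+1)^{-\gamma}. \tag{3}$$

If also $T(1-\rho)=O(1)$, then $\|D_{i,t-1}/\sqrt{\lambda_{it}}\|_p\le C_p$ for every $p$ and $t\le T$.

## 3 Quasi-likelihood inference for increasing network size

Let $x_{it}=(1,(WY_{t-1})_i,Y_{i,t-1})^\top$ and $\lambda_{it}(\theta)=\theta^\top x_{it}$. The QMLE $\hat\theta$ maximizes $\sum_{i,t}\{Y_{it}\log\lambda_{it}(\theta)-\lambda_{it}(\theta)\}$ over $(0,\infty)^3$, where $1\le t\le T$. Define

$$s_t(\theta)=\sum_i\Big(\frac{Y_{it}}{\lambda_{it}(\theta)}-1\Big)x_{it},\qquad J_t(\theta)=\sum_i\frac{Y_{it}\,x_{it}x_{it}^\top}{\lambda_{it}(\theta)^2},$$

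with sums $S(\theta)$ and $J(\theta)$ over $t$. The argument is omitted at $\theta_0$. Put

$$H=\sum_{i,t}\frac{x_{it}x_{it}^\top}{\lambda_{it}},\qquad B=\sum_tE_{t-1}s_ts_t^\top,\qquad \hat V=J(\hat\theta)^{-1}\sum_ts_t(\hat\theta)s_t(\hat\theta)^\top J(\hat\theta)^{-1}.$$

The estimator and the sandwich matrix $\hat V$ are those of AF.

### 3.1 Score and information

Let $\nu_N=N^{-1}\sum_{k\ge0}\|WG^k\|_F^2$.

**C4.** $T\nu_N+(1-\rho)^{-1}\to\infty$, where $1/0=\infty$.

This holds on every network if $\rho\to1$. For a row-normalized adjacency matrix with out-degrees $n_i$, we have $\nu_N\ge N^{-1}\sum_i1/n_i$. Hence C4 also holds whenever the harmonic mean of the out-degrees is $o(T)$.

**Lemma 1.** Assume C1–C4 and $T(1-\rho)\to\infty$. There are nonrandom invertible matrices $\Gamma\to0$ such that every subsequence has a further subsequence along which

$$\Gamma H\Gamma^\top\to_pH_\infty,\qquad \Gamma B\Gamma^\top\to_pB_\infty,\qquad \Gamma S\to_dN(0,B_\infty),$$

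with $H_\infty$ and $B_\infty$ nonrandom and positive definite.

Near the unit root, let $\Gamma^\circ$ be the $2\times3$ matrix with rows $(0,-1,1)/\sqrt{NT}$ and $\theta_0^\top/(\sqrt N\,T)$. These rows turn $x_{it}$ into multiples of $D_{i,t-1}$ and $\lambda_{it}$. Write $S^\circ=\Gamma^\circ S$ and $H^\circ=\Gamma^\circ H\Gamma^{\circ\top}$, and similarly for the other quantities. Let $T_1=\lfloor T/\log T\rfloor$.

**Lemma 2.** Assume C1–C2 and $T(1-\rho)=O(1)$. Let $\mathcal Z_N$ be any tight sequence of $\mathcal F_{T_1}$-measurable variables. Then $(S^\circ,B^\circ,H^\circ,\mathcal Z_N)$ is tight, and each limit point $(S_\infty,B_\infty,H_\infty,\mathcal Z)$ satisfies:

1. $B_\infty$ and $H_\infty$ are almost surely positive definite.
2. $(B_\infty,H_\infty)$ is independent of $\mathcal Z$.
3. Given $(B_\infty,H_\infty,\mathcal Z)$, the law of $S_\infty$ is $N(0,B_\infty)$.

### 3.2 Main results

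**Theorem 1.** Assume C1–C4. With probability tending to one, $\hat\theta$ exists and is the only root of $S(\theta)$ in $(0,\infty)^3$. Moreover $\hat\theta-\theta_0\to_p0$. For any nonrandom $k\times3$ matrices $\mathsf L=\mathsf L_N$ of rank $k$,

$$(\hat\theta-\theta_0)^\top\mathsf L^\top(\mathsf L\hat V\mathsf L^\top)^{-1}\mathsf L(\hat\theta-\theta_0)\to_d\chi^2_k . \tag{4}$$

If $k=1$, then

$$\mathsf L(\hat\theta-\theta_0)\big/(\mathsf L\hat V\mathsf L^\top)^{1/2}\to_dN(0,1). \tag{5}$$

**Theorem 2.** Assume only C1–C2 and $T(1-\rho)=O(1)$, so that the networks are arbitrary. The existence and consistency statements of Theorem 1 hold, and so do (4)–(5) for every $\mathsf L$ with zero first column. Furthermore,

$$\hat\beta_j-\beta_j=O_p\big((NT)^{-1/2}\big)\quad(j=1,2),\qquad \hat\beta_1+\hat\beta_2-\rho=O_p\big(N^{-1/2}T^{-1}\big),$$

and the corresponding standard errors have exactly these orders in probability.

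**Remark 1 (the stable case).** Fix $\rho<1$ and start from the stationary law. Then C1 holds by AF's Proposition 2, and C3 is automatic. Testing $EH/(NT)$ on the vector $(-EY_{it},1,0)^\top$ gives at most $C\nu_N$. A nonsingular limiting information therefore forces $\nu_N\ge c$, which is much stronger than C4.

The only added requirement is C2(iii), which provides nondegeneracy. Suppose instead, as in the earlier papers, that $EH/(NT)\to H_\infty\succ0$ and $EB/(NT)\to B_\infty$. Then Lemmas A.2 and A.3 apply with $\Gamma=(NT)^{-1/2}I$. They give $\sqrt{NT}(\hat\theta-\theta_0)\to_dN(0,H_\infty^{-1}B_\infty H_\infty^{-1})$ without B1, B2 or C2(iii).

**Remark 2 (random information).** Let $\rho=1$, let nodes 1 and 2 follow each other, and let all other nodes follow node 1. The coefficient vector of $\xi_s$ in $\sum_{i,t}\lambda_{it}$ puts mass at least $\beta_1N(T-s)$ on the first two nodes. Hence $H^\circ_{22}=\sum_{i,t}\lambda_{it}/(NT^2)$ has bounded moments and variance bounded away from zero. The law of large numbers for the information, on which the earlier proofs rest, is false here.

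### 3.3 Beyond the unit root

**Proposition 4.** Fix any $\theta_0\in(0,\infty)^3$ with $\rho>1$. Let the $\Pi_{it}$ be independent, $W$ doubly stochastic, $Y_0=0$ and $T=N$. Then the conclusion of Theorem 1 is false.

### 3.4 Further discussion

The results concern the first-order linear model and require $T\to\infty$. Condition C1 covers stationary initial values only when $\rho$ stays away from one. We do not claim that C3 and C4 are necessary in Theorem 1.

## 4 Applications

### 4.1 Gaussian copulas and uniform confidence regions

**Proposition 5.** Let the successive vectors of waiting times be i.i.d. with a Gaussian copula whose correlation matrix satisfies $|\Sigma_{ij}|\le\varphi_{|i-j|}$, $\sum_h\varphi_h<\infty$ and $\Sigma\succeq\kappa I$. Under C1, condition C2 holds for every $r$.

This includes the AR-1 copula used in the simulations of AF. For these copulas, C3 holds on every network once $\inf_N\beta_0>1/2$.

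Theorem 1 holds along arbitrary sequences, so it gives uniform coverage. For example, take such a copula, $Y_0=0$ and a compact set $\Theta\subset(1/2,\infty)\times(0,\infty)^2$. The coverage of the Wald region tends to its nominal level uniformly over $\Theta\cap\{\rho\le1\}$ and over all graphs with harmonic mean out-degree at most $T/\log T$.

### 4.2 A unit root test

Theorem 2 with $\mathsf L=(0,1,1)$ immediately gives the following.

**Corollary 1.** Assume C1–C2 and $T(1-\rho)=O(1)$. On any sequence of networks, $(\hat\beta_1+\hat\beta_2-1)/(\mathsf L\hat V\mathsf L^\top)^{1/2}$ converges in law to $N(0,1)$ if $\rho=1$. It tends to $-\infty$ in probability if $\sqrt N\,T(1-\rho)\to\infty$.

## A Appendix

We pass to subsequences freely. For martingale differences and $p\ge2$ we use Burkholder's inequality in the form $\|\sum\Delta_k\|_p^2\le C_p\sum\|\Delta_k\|_p^2$. Note that C2(i) gives $R_t\preceq CI$, and that $\mu_t\asymp t$ for $t\le T$ when $T(1-\rho)=O(1)$. Put $\alpha=\min(1/2,\inf_N\beta_0)$.

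### A.1 Proof of Proposition 1

Fix $i$ and $t$. For $0\le k\le t$ let

$$M_k=E_{t-k}\lambda_{i,t+1}=\mu_{k+1}+(G^{k+1}Y_{t-k})_i .$$

Then $M_k-M_{k+1}=(G^{k+1}\xi_{t-k})_i$. Given $\mathcal F_{t-k-1}$, the $L^p$ norm of this increment is at most

$$C_p\sum_j(G^{k+1})_{ij}\sqrt{\lambda_{j,t-k}}\le C_p(\rho^kM_{k+1})^{1/2}. \tag{A-1}$$

Condition on $\mathcal F_{t-L}$ and let $x=\max_{k\le L}\|M_k\|_p$. Burkholder's inequality gives $x\le M_L+C\sqrt{\mu_Lx}$. Since $\mu_L\le M_L$, we obtain, conditionally on $\mathcal F_{t-L}$,

$$\|M_k\|_p\le C_pM_L,\qquad \|M_k-M_L\|_p\le C_p\sqrt{\mu_LM_L}\qquad(k\le L). \tag{A-2}$$

Taking $L=t$ proves the first assertion.

For a probability vector $w$ and $s\ge0$, Hölder's inequality gives $E_{t-1}\exp(-sw^\top Y_t)\le\exp\{-(1-e^{-s})w^\top\lambda_t\}$. By iteration,

$$Ee^{-s\lambda_{it}}\le\exp\Big(-\beta_0\sum_{k<t}u_k\Big),\qquad u_0=s,\quad u_{k+1}=1-e^{-\rho u_k}.$$

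Let $0<s\le\varepsilon$ and $\vartheta=1/2+\varepsilon/12$. The inequality $1/(1-e^{-x})\le1/x+1/2+x/12$ gives $1/u_{k+1}\le1/(\rho u_k)+\vartheta$. Hence $u_k\ge s\rho^k/(1+\vartheta s\mu_k/\beta_0)$. Comparing the sum with an integral,

$$Ee^{-s\lambda_{it}}\le(1+\vartheta s\mu_t/\beta_0)^{-\beta_0/\vartheta}.$$

For $x\ge\beta_0$ take $s=\varepsilon\beta_0/x$ to get $\Pr(\lambda_{it}\le x)\le C(x/\mu_t)^{\beta_0/\vartheta}$. Since $\varepsilon$ is arbitrary, (2) follows for $q<2\inf\beta_0$. This also covers the second alternative in C3.

Under the first alternative we prove (2) for every $q$. We may assume $\rho\to1$, because $\mu_t$ is bounded when $\rho$ stays away from one. With $\Delta=M_k/M_{k+1}-1$,

$$(1+\Delta)^{-q}\le1-q\Delta+C\Delta^2+(M_{k+1}/\beta_0)^q\,1\{\Delta<-1/2\}.$$

Bound the variance of $\Delta$ by C2(i), and the last term by (A-1) with $p=2q+4$. This gives

$$E_{t-k-1}M_k^{-q}\le M_{k+1}^{-q}\Big(1+\frac{\varepsilon_k\rho^k}{M_{k+1}}\Big),\qquad \varepsilon_k=C_q\Big(\max_{j,l}(P^{k+1})_{jl}+\frac1{k+1}\Big). \tag{A-3}$$

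The $\varepsilon_k$ are bounded and nonincreasing in $k$. By C3, $\varepsilon_k\le\beta_0/2$ for $k\ge k_0$ and large $N$. Also $\beta_0\rho^k/M_{k+1}\le\log(\mu_{k+1}/\mu_k)$. Iterating (A-3) with exponent $q+1$ yields $EM_k^{-q-1}\le C\mu_{t+1}^{-q-1/2}\mu_k^{-1/2}$ for $k\ge1$. Substituting this in (A-3) with exponent $q$,

$$EM_0^{-q}\le\mu_{t+1}^{-q}+C\mu_{t+1}^{-q-1/2}\sum_{k<t}\rho^k\mu_{k+1}^{-1/2}\le C\mu_{t+1}^{-q}.\qquad\square$$

### A.2 Proof of Proposition 2

Write $P=(1-\varpi)I+\varpi W$ with $\varpi=\beta_1/\rho$. Let $\mathsf p_k$ be the $i$th row of $P^k$, so that $\varpi\mathsf d_k=\mathsf p_k-\mathsf p_{k+1}$. With $\mathsf b_k$ the $\mathrm{Bin}(k,\varpi)$ probability function,

$$(I-W)P^k=\sum_n\mathsf b_{k+1}(n)\ell_k(n)W^n,\qquad \ell_k(n)=\frac{(k+1)\varpi-n}{(k+1)\varpi(1-\varpi)}. \tag{A-4}$$

Binomial moments give $\sum_n\mathsf b_{k+1}(n)|\ell_k(n)|^q\le C_q(k+1)^{-q/2}$. Hence

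$$\sum_j\frac{\mathsf d_k(j)^2}{\mathsf p_{k+1}(j)}\le\frac C{k+1},\qquad|\mathsf d_k|_1\le\frac C{\sqrt{k+1}},\qquad|\mathsf d_{k+1}-\mathsf d_k|_1\le\frac C{k+1}. \tag{A-5}$$

The first two bounds follow from Cauchy–Schwarz, with $0/0=0$. The third follows from the second by splitting $(I-W)^2P^k$ into two factors.

Let $K$ be large and $\delta=K^{-1/20}$. It suffices to prove $\sum_{K\le k<2K}|\mathsf d_k|^2\le C\delta$. Let $\mathcal J$ be the set of $j$ with $\mathsf p_k(j)\ge\delta$ for some $k\in[K,2K]$. By (A-5), the coordinates outside $\mathcal J$ contribute at most $C\delta$.

Let $j\in\mathcal J$. By (A-5), $\mathsf p_k(j)\ge\delta/2$ at $n=\lfloor c\delta\sqrt K\rfloor$ consecutive times. Apply the Markov property at the first visit to $j$ in such a stretch. Together with $P_{jj}\ge c$, this gives

$$\sum_{s=1}^{n'}(P^s)_{jj}\ge c\sum_{s=0}^{n'-1}(P^s)_{jj}\ge c\,\delta n'\qquad(1\le n'\le n). \tag{A-6}$$

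For $z=e^{-1/K+\mathrm i\omega}$ with $|\omega|\le\pi$, put $g=\sum_{k\ge0}z^k\mathsf p_k$. The identity $g=\sum_{k<s}z^k\mathsf p_k+z^sgP^s$ implies

$$|g_j|\,|1-z^s(P^s)_{jj}|\le\sum_{k<s}\mathsf p_k(j)+\sum_{l\ne j}|g_l|(P^s)_{lj}.$$

Sum over $j$ and bound the second modulus below by its real part. Since $P^s$ is stochastic,

$$\sum_j|g_j|(P^s)_{jj}(1-\operatorname{Re}z^s)\le s .$$

For $s\le n'=\min(n,\lfloor\pi/|\omega|\rfloor)$ we have $1-\operatorname{Re}z^s\ge|1-z^s|^2/2\ge cs^2|1-z|^2$. Divide by $s^2$, sum over $s\le n'$ and use (A-6):

$$F(\omega):=|1-z|\sum_{j\in\mathcal J}|g_j|\le\frac{C\log K}{\delta}\Big(1+\frac1{n|\omega|}\Big).$$

Also $F(\omega)\le C(1+K|\omega|)$, because $|g|_1\le2K$.

By (A-5), $|\varpi\mathsf d_k-(\mathsf p_k-\mathsf p_{k+n})/n|_1\le Cn/K$ for $k\ge K$. Parseval's identity for $(1-z^n)g$ now gives

$$\sum_{K\le k<2K}\sum_{j\in\mathcal J}\mathsf d_k(j)^2\le\frac{Cn^2}K+C\int_{-\pi}^{\pi}\frac{|1-z^n|^2}{n^2|1-z|^2}F(\omega)^2\,d\omega .$$

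The kernel in the integral is at most one and has integral at most $2\pi/n$. Moreover $\int\min\{K|\omega|,1/(n|\omega|)\}^2d\omega\le CK^{1/2}n^{-3/2}$. The right side is therefore at most

$$C\delta^2+C(\log K)^2\delta^{-7/2}K^{-1/4}\le C\delta.\qquad\square$$

### A.3 Proof of Proposition 3

Fix $i,t$ and let $A_k=\rho^k\mathsf d_kY_{t-k}$. Then $A_0=D_{it}$ and $A_k-A_{k+1}=\rho^k\mathsf d_k\xi_{t-k}$. Orthogonality gives

$$\|A_K\|_2^2\le C\mu_{t+1}\sum_{k\ge K}|\mathsf d_k|^2+C|\mathsf d_t|_1^2,$$

which proves (3). For later use, any second path $Y'$ with innovations $\xi'$ satisfies

$$\|D_{it}-D'_{it}\|_1\le\|A_K\|_1+\|A'_K\|_1+2\sum_{k<K}\max_j\|\xi_{j,t-k}-\xi'_{j,t-k}\|_2 . \tag{A-7}$$

Now let $T(1-\rho)=O(1)$ and $t<T$. Take consecutive terms $K<L$ of the sequence $0,1,3,7,\dots$ capped at $t$. Set

$$u=\frac{M_K-M_L}{\sqrt{LM_L}},\qquad w=\frac{A_K-A_L}{\sqrt{M_L}},\qquad v=\frac{\sqrt L\,A_L}{M_L}.$$

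If $M_K\le M_L/2$, then $u^2\ge M_L/(4L)$. Since $M_K\ge cL$, we always have $M_L/M_K\le2+Cu^2$. Therefore

$$\Big|\frac{A_K}{\sqrt{M_K}}-\frac{A_L}{\sqrt{M_L}}\Big|\le\sqrt{\frac{M_L}{M_K}}\,\big(|w|+|uv|\big)\le C(1+u^2)(|w|+|v|). \tag{A-8}$$

All moments of $u$ are bounded, by (A-2). By (A-5) and Cauchy–Schwarz, $A_k-A_{k+1}$ has conditional $L^p$ norm at most $C\{M_{k+1}/(k+1)\}^{1/2}$. Burkholder's inequality and (A-2) then bound all moments of $w$.

For $v$, Hölder's inequality in (A-4) gives, for every $q>1$,

$$|v|^q\le C_q\,\mathcal Q/M_L,\qquad \mathcal Q=\sum_n\mathsf b_{L+1}(n)\,|\sqrt L\,\ell_L(n)|^q\,(W^nY_{t-L})_i .$$

Here $E\mathcal Q\le C_qt$, and $E(t/M_L)^\alpha\le C$ by (2) and Jensen's inequality. Cauchy–Schwarz gives $E|v|^{q\alpha/2}\le C_q$, so all moments of $v$ are bounded as well.

On the other hand, $|w|+|v|\le C(|A_K|+|A_L|)/\sqrt{M_L}$. By (3) and Cauchy–Schwarz, $E(|w|+|v|)^\alpha\le CL^{-\alpha\gamma/2}$. Interpolating with the high moments, the $L^p$ norm of (A-8) is at most $C_pL^{-c_p}$ for some $c_p>0$. These bounds are summable along the sequence. Finally $\|A_t/\sqrt{M_t}\|_p\le C_p$ by C1. $\square$

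### A.4 Preliminary lemmas

For nonrandom $a=a_N$ write $X_{it}=a^\top x_{it}$, $z_{it}=X_{it}/\sqrt{\lambda_{it}}$ and $b_t=z_t^\top R_tz_t$. Then $a^\top s_t=z_t^\top e_t$, $a^\top Ba=\sum_tb_t$ and $a^\top Ha=\sum_t|z_t|^2$. By C2(ii) and Minkowski's inequality,

$$E_{t-1}\big\{(a^\top s_t)^4+(a^\top J_ta)^2\big\}\le C|z_t|^4 . \tag{A-9}$$

Hence, if $\sum_t|z_t|^4\to_p0$, Lenglart's inequality gives

$$\sum_t(a^\top s_t)^2-a^\top Ba\to_p0,\qquad a^\top(J-H)a\to_p0,\qquad\sum_t(a^\top J_ta)^2\to_p0. \tag{A-10}$$

Matrix versions of such statements follow by polarization. Nothing in this subsection uses C2(iii).

**Lemma A.1.** For each $t$, let $(X'_t,\lambda'_t)$ have a law that is absolutely continuous with respect to that of $(X_t,\lambda_t)$. Define $z'_t,R'_t,b'_t$ by the same functions. Suppose $\|z_{it}\|_p+\|z'_{it}\|_p\le\sigma_{it}$ for a fixed $p>2$, with $\sum_{i,t}\sigma_{it}^2\le C$. Put

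$$\delta_t=1\wedge\max_i\frac{\|\lambda_{it}-\lambda'_{it}\|_1}{\mu_t},\qquad\delta=\sum_{i,t}\Big(\frac{\|X_{it}-X'_{it}\|_1^2}{\mu_t}+\sigma_{it}^2\delta_t\Big).$$

Then $\sum_tE\big(|b_t-b'_t|+\big||z_t|^2-|z'_t|^2\big|\big)\to0$ as $\delta\to0$, uniformly in $N$.

*Proof.* Call $(i,t)$ good if $\delta_t\le\delta^{1/2}$ and $\|X_{it}-X'_{it}\|_1\le\delta^{1/4}\sigma_{it}\sqrt{\mu_t}$. The other pairs have $\sum\sigma_{it}^2\le\delta^{1/2}$.

By (2), the variables $\mu_t/\lambda_{it}$ are uniformly tight. So, uniformly over good pairs, $\lambda'_{it}/\lambda_{it}\to1$ and $(z_{it}-z'_{it})/\sigma_{it}\to0$ in probability. The latter convergence also holds in $L^2$, as $p>2$. Hence $\sum_{i,t}\|z_{it}-z'_{it}\|_2^2\to0$.

It remains to replace $R_t$ by $R'_t$. Let $e_i(l)=(\Pi_{i1}(l)-l)/\sqrt l$. Then $\|e_i(l)-e_i(l')\|_2^2=2-2\sqrt{l/l'}$ for $l\le l'$. At times with $\delta_t\le\delta^{1/2}$ it follows that, uniformly in $i,j$,

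$$\|R_{ij,t}-R'_{ij,t}\|_{p/(p-2)}\le\min\{2\varphi_{|i-j|},o(1)\}.$$

Hölder's inequality and the summability of $\varphi$ give $E|z_t^\top(R_t-R'_t)z_t|\le o(1)\sum_i\sigma_{it}^2$. The remaining times contribute at most $C\delta^{1/2}$. $\square$

For $\varepsilon\in(0,1/2)$ let $t^*=\lfloor\max(\varepsilon t,t-\varepsilon T)\rfloor$. A star on a quantity at time $t$ means that $Y_0,\Pi_1,\dots,\Pi_{t^*}$ have been replaced by independent copies. The usual contraction for Poisson increments gives, for $s>t^*$,

$$\|\xi_{js}-\xi^*_{js}\|_2^2=\|Y_{js}-Y^*_{js}\|_1=\|\lambda_{js}-\lambda^*_{js}\|_1\le C\rho^{s-t^*}(1+\mu_{t^*}). \tag{A-11}$$

**Lemma A.2.** Assume C1, C2(i)–(ii) and C3. Let $h_t=\sum_i\|X_{it}\|_r^2/\mu_t$. Suppose that:

- (a) $\sum_th_t\le C$, and $h_t\le C/T+o(1)/t$ uniformly in $t$;
- (b) for each $\varepsilon$, $\ \sum_{i,t}\|X_{it}-X^*_{it}\|_1^2/\mu_t\le C\varepsilon+o(1)$ and $\rho^{\varepsilon T}\sum_{t>\varepsilon T}h_t\to0$.

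Then $a^\top(H-EH)a\to_p0$, $a^\top(B-EB)a\to_p0$, and (A-10) holds. If $a^\top(EB)a\to v$, then $a^\top S\to_dN(0,v)$.

*Proof.* By Proposition 1 and Hölder's inequality, $\|z_{it}\|_p\le C\|X_{it}\|_r/\sqrt{\mu_t}$ for some $p\in(2,4]$. Hence $E\sum_t|z_t|^p\le C\sum_th_t^{p/2}\to0$, so $\sum_t|z_t|^4\to_p0$.

Apply Lemma A.1 to the starred variables. If $t^*=\lfloor\varepsilon t\rfloor$, then (A-11) and $\mu_t\ge\beta_0t\rho^{t/2}/2$ give $\delta_t\le C(\varepsilon+1/t)$. Otherwise $t>\varepsilon T$ and $\delta_t\le C\rho^{\varepsilon T}$. Thus $\delta\le C\varepsilon+o(1)$.

Let $\bar b_t=\min(b_t,\Lambda h_t)$ for a constant $\Lambda$. Then $\sum_tE|b_t-\bar b_t|\le C\Lambda^{1-p/2}$. For $s\le t^*$, the variable $\bar b_s$ is independent of $\bar b_t^*$. Consequently

$$\operatorname{Var}\sum_t\bar b_t\le C\Lambda\sum_tE|b_t-b_t^*|+C\Lambda^2\max_t\sum_{t^*<s\le t}h_s .$$

By (a), the maximum is at most $C\varepsilon+o(1)$. Let $N\to\infty$, then $\varepsilon\to0$, then $\Lambda\to\infty$. This proves the claim for $B$, and $H$ is treated in the same way. The last assertion is the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1), whose Lindeberg condition follows from (A-9). $\square$

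**Lemma A.3.** Let $\Gamma$ be invertible and possibly random. Put $\tilde s_t=\Gamma s_t$ and $\tilde J_t=\Gamma J_t\Gamma^\top$, with sums $\tilde S$ and $\tilde J$. Let $\Omega^2=1+|\tilde S|^2+\sum_t|\tilde s_t|^2$. Suppose that $\tilde J$ and $\tilde J^{-1}$ are $O_p(1)$ and

$$\Omega^2\Big(\|\Gamma\|+\sum_t(\operatorname{tr}\tilde J_t)^2\Big)\to_p0 .$$

Then the existence, uniqueness and consistency statements of Theorem 1 hold. Moreover $\hat\theta-\theta_0=\Gamma^\top\hat u$ and $\hat V=\Gamma^\top(\sum_t\hat y_t\hat y_t^\top)\Gamma$, where

$$\hat u-\tilde J^{-1}\tilde S\to_p0,\qquad\sum_t|\hat y_t-\tilde J^{-1}\tilde s_t|^2\to_p0 .$$

*Proof.* By C1, $|x_{it}|\le C\lambda_{it}$. Therefore

$$|\lambda_{it}(\theta)/\lambda_{it}-1|\le C|\theta-\theta_0|. \tag{A-12}$$

Write $\theta=\theta_0+\Gamma^\top u$. On the ball $|u|\le8\|\tilde J^{-1}\|\Omega$, the negative Hessian in $u$ dominates $\tilde J/2$ with probability tending to one. The objective is then smaller on the boundary than at zero, so it has an interior maximizer $\hat u=O_p(\Omega)$. Strict concavity gives uniqueness.

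We have the identity

$$s_t(\hat\theta)-s_t=-\sum_i\frac{Y_{it}\,x_{it}x_{it}^\top}{\lambda_{it}\lambda_{it}(\hat\theta)}(\hat\theta-\theta_0).$$

Summing over $t$ and using (A-12) gives $\hat u=\tilde J^{-1}\tilde S+O_p(\|\Gamma\|\Omega^2)$. Similarly, $|\Gamma s_t(\hat\theta)-\tilde s_t|\le2|\hat u|\operatorname{tr}\tilde J_t$ and $\Gamma J(\hat\theta)\Gamma^\top=\tilde J+O_p(\|\Gamma\|\Omega)$. The claim follows with $\hat y_t=(\Gamma J(\hat\theta)\Gamma^\top)^{-1}\Gamma s_t(\hat\theta)$. $\square$

### A.5 Proof of Lemma 1

Let $m=1/(1-\rho)=o(T)$, $a=(a_0,a_1,a_2)^\top$, $a_+=a_1+a_2$ and $\bar a=a_0+a_+\beta_0m$. Let $c_{ik}$ be the $i$th row of $(a_1W+a_2I)G^k$. Then $X_{it}=f_t+Z_{it}+c_{i,t-1}Y_0$, where

$$f_t=a_0\rho^{t-1}+\bar a(1-\rho^{t-1}),\qquad Z_{it}=\sum_{k\le t-2}c_{ik}\xi_{t-1-k}.$$

Put $v_{it}=\sum_{k\le t-2}|c_{ik}|^2\mu_{t-1-k}/\mu_t$, which is nondecreasing in $t$. By C2 and Burkholder's inequality,

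$$\|f_t+Z_{it}\|_2^2\asymp\|f_t+Z_{it}\|_r^2\asymp f_t^2+\mu_tv_{it}. \tag{A-13}$$

Define the positive definite matrix $Q$ by $a^\top Qa=\sum_{i,t}(f_t^2/\mu_t+v_{it})$, and take $\Gamma=Q^{-1/2}$. Consider any sequence $a$ with $a^\top Qa=1$.

*Size of $a$.* Since $W$ has zero diagonal, $|c_{i0}|\ge|a_2|$. Also

$$\sum_tf_t^2/\mu_t\ge c\{a_0^2\log(1+m)+\bar a^2T/m\}$$

for large $N$, because the cross term is at most $2|a_0\bar a|/\beta_0$ and $T/m\to\infty$. Hence

$$NTa_2^2+Na_0^2\log(1+m)+N\bar a^2T/m+Na_+^2m^2\le C. \tag{A-14}$$

We claim that

$$Na_0^2+N(a_2^2+a_+^2)\log(1+m)\to0. \tag{A-15}$$

If $m\to\infty$, this follows from (A-14). If $m$ is bounded, the terms of $\sum v_{it}$ with $t\ge T/2$ and $k\le T/4$, together with (A-14), give $a_1^2NT(\nu_N-C\rho^{T/2})\le C$. Then $Na_1^2\to0$ by C4, and (A-15) follows again. In particular $\Gamma\to0$.

*Condition (a).* The initial value contributes at most $CN(a_2^2+a_+^2)\rho^{2t}/\mu_t$ to $h_t$. By (A-15) this is $o(1)/t$ and has sum $o(1)$. Hence $\sum_th_t\le C$. Next, $Nf_t^2/\mu_t\le o(1)/t+C/T$ by (A-14) and (A-15). Finally, (A-5) gives $|c_{ik}|\le C|a_2|k^{-1/2}+|a_+|\rho^k$, so

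$$\sum_iv_{it}\le\sum_iv_{iT}\le C\sum_iv_{i,\lceil T/2\rceil}+CN\big(a_2^2+a_+^2me^{-T/(2m)}\big)\le\frac CT .$$

The last step uses monotonicity, $\sum_{i,t}v_{it}\le1$ and (A-14).

*Condition (b).* Clearly $\rho^{\varepsilon T}\to0$. The term $f_t$ cancels in $X_{it}-X^*_{it}$, so the times $t\le2\varepsilon T$ contribute at most $C\varepsilon+o(1)$. For later times, $t-t^*\ge\varepsilon T$ and $\mu_t\asymp m$. Write $X_{it}=a_0+a_2D_{i,t-1}+a_+(WY_{t-1})_i$. By (3), (A-7), (A-11) and (A-14), for each fixed $K$ these times contribute at most

$$C\big\{K^{-\gamma}+K^2\rho^{\varepsilon T-K}+(T/m)\rho^{2\varepsilon T}\big\}.$$

This vanishes as $N\to\infty$ and then $K\to\infty$.

*Nondegeneracy.* By (A-13) and interpolation, $\|f_t+Z_{it}\|_1\ge c\|f_t+Z_{it}\|_2$. Thus

$$E\frac{(f_t+Z_{it})^2}{\lambda_{it}}\ge\frac{\|f_t+Z_{it}\|_1^2}{E\lambda_{it}}\ge c\Big(\frac{f_t^2}{\mu_t}+v_{it}\Big).$$

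Also $\sum_{i,t}E\{(c_{i,t-1}Y_0)^2/\lambda_{it}\}\to0$, by Hölder's inequality and the bound on the initial value above. Hence $a^\top(EH)a\asymp1$, and $a^\top(EB)a\asymp1$ by C2. Lemma A.2 and the Cramér–Wold device complete the proof. They also give (A-10) for every fixed combination of the rows of $\Gamma$. $\square$

### A.6 Proof of Lemma 2

Fix $h\in\mathbb R^2$ and let $a=\Gamma^{\circ\top}h$. By Propositions 1 and 3,

$$\|z_{it}\|_p\le C_p(NT)^{-1/2}\quad\text{for every }p. \tag{A-16}$$

This gives tightness and (A-10).

#### Proof of (1)

By Jensen's inequality and (2), $(H^\circ_{22})^{-\alpha}\le(NT)^{-1}\sum_{i,t}(T/\lambda_{it})^\alpha=O_p(1)$.

The identity $\beta_1D_{i,t-1}=\beta_0+\xi_{it}+\rho Y_{i,t-1}-Y_{it}$ gives $\|\sum_tD_{i,t-1}\|_2\le CT$. Hence $H^\circ_{12}\to_p0$.

By C2(iii), $E_{t-1}D_{it}^2\ge\kappa\lambda_{it}$. Since $\|D_{it}\|_4\le C\sqrt T$ for $t<T$, orthogonality gives

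$$(NT^2)^{-1}\sum_{i,t}D_{i,t-1}^2\ge\kappa H^\circ_{22}+o_p(1).$$

By Cauchy–Schwarz, the square of the left side is at most $H^\circ_{11}\,(NT^3)^{-1}\sum_{i,t}D_{i,t-1}^2\lambda_{it}=H^\circ_{11}O_p(1)$. So $1/H^\circ_{11}=O_p(1)$ and $H_\infty\succ0$. Finally $B^\circ\succeq\kappa H^\circ$. $\square$

#### Proof of (2)

Let $Y'$ be a path whose law has a density bounded in $L^2$ with respect to the law of $Y$. By Cauchy–Schwarz, $\|F(Y')\|_p\le C\|F(Y)\|_{2p}$ for every functional $F$. Suppose that

$$\max_{i,t}\big(\|\lambda_{it}-\lambda'_{it}\|_1+\|\xi_{it}-\xi'_{it}\|_2^2\big)=o(T). \tag{A-17}$$

By (3) and (A-7), both $\|D_{i,t-1}-D'_{i,t-1}\|_1^2$ and $\|\lambda_{it}-\lambda'_{it}\|_1^2/T$ are at most $\min\{Ct,o(T)\}$. Lemma A.1 therefore applies with $\delta\to0$, and

$$(B^\circ,H^\circ)(Y')-(B^\circ,H^\circ)(Y)\to_p0. \tag{A-18}$$

Now obtain $Y'$ by replacing $Y_0,\Pi_1,\dots,\Pi_{T_1}$ with independent copies. As in (A-11), the left side of (A-17) is $O(T_1)$. Since $Y'$ is independent of $\mathcal Z_N$, (A-18) proves (2). $\square$

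#### Proof of (3)

*Change of measure.* Let $\psi$ be the projection of $\mathbb R$ on $[-1/4,1/4]$, so that $|\psi(x)-x|\le x^2$. Fix $\Lambda>0$ and define

$$\tau_t=1\Big\{t>T_1,\ \sum_{s\le t}b_s\le\Lambda\Big\}\big(\psi(a^\top s_t)-E_{t-1}\psi(a^\top s_t)\big),\qquad\mathcal L=\prod_t(1+\tau_t).$$

The indicator is predictable, $|\tau_t|\le1/2$ and $\sum_tE_{t-1}\tau_t^2\le\Lambda$. Hence $E\mathcal L=1$ and $E\mathcal L^2\le e^\Lambda$. By (A-9) and (A-16), $E(a^\top s_t)^4\le C/T^2$. Since $T_1=o(T)$, expanding the logarithm and using (A-10) gives

$$\log\mathcal L=h^\top S^\circ-\tfrac12h^\top B^\circ h+o_p(1)\quad\text{on }\{h^\top B^\circ h\le\Lambda\}. \tag{A-19}$$

*Coupling.* Start $Y$ and $Y'$ from the same $Y_0$, and let $\mathcal G_{t-1}$ be their joint past. Given $\mathcal G_{t-1}$, draw $(\Pi_t,\Pi'_t)$ from a maximal coupling of two laws. The first is the original law of $\Pi_t$. The second has density $1+\tau_t$ with respect to it, with $\tau_t$ evaluated along the primed past. Set $Y_t=\Pi_t(\lambda_t)$ and $Y'_t=\Pi'_t(\lambda'_t)$.

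Then $Y$ has the original law, the law of $Y'$ has density $\mathcal L$, and the paths agree up to $T_1$. We verify (A-17). Write $\xi'_t-\xi_t=\eta_t+\zeta_t$, where

$$\eta_{it}=\Pi'_{it}(\lambda'_{it})-\Pi_{it}(\lambda'_{it}),\qquad\zeta_{it}=\Pi_{it}(\lambda'_{it})-\Pi_{it}(\lambda_{it})-(\lambda'_{it}-\lambda_{it}).$$

We have $\|\eta_{it}\|_4\le C\sqrt T$ and $\Pr(\Pi'_t\ne\Pi_t)\le E\sqrt{b'_t}\le CT^{-1/2}$. Hence $\|\eta_{it}\|_2\le CT^{3/8}$.

The mean $E(\eta_{it}\mid\mathcal G_{t-1})$ equals $E_{t-1}(\tau_t\xi_{it})$ evaluated at $Y'$. By C2,

$$|E_{t-1}(\tau_t\xi_{it})|\le\sqrt{\lambda_{it}}\Big(\sum_j\varphi_{|i-j|}|z_{jt}|+C|z_t|^2\Big).$$

By (A-16), this mean has $L^2$ norm at most $C(N^{-1/2}+T^{-1/2})$. This is where $N\to\infty$ is used: the noise at any one node, however influential, is nearly uncorrelated with the score.

Let $U_t=\sum_{s\le t}G^{t-s}\eta_s$. Separating conditional means from martingale differences,

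$$\max_{i,t}\|U_{it}\|_2\le\Delta:=CT(N^{-1/2}+T^{-1/8}),\qquad1\le\Delta=o(T).$$

*Stability.* The remainder $V_t=Y'_t-Y_t-U_t$ satisfies $V_0=0$ and $V_t=GV_{t-1}+\zeta_t$. Consider the convex function

$$\phi(x)=(|x|+\Delta)\log(1+|x|/\Delta)-|x|,\qquad\phi''(x)=\frac1{|x|+\Delta}.$$

Apply Taylor's formula separately when $|y|\le(|x|+\Delta)/2$ and when this fails. It gives

$$\phi(x+y)\le\phi(x)+\phi'(x)y+\frac{y^2}{|x|+\Delta}+\frac{2y^4}{(|x|+\Delta)^2}.$$

Take $x=(GV_{t-1})_i$, $y=\zeta_{it}$ and $u=(GU_{t-1})_i$. Given $\mathcal G_{t-1}$, the variable $y$ is, up to sign, a centered Poisson variable with parameter $d=|x+u|$. Its second and fourth moments are $d$ and $3d^2+d$. Using convexity, $\phi(0)=0$ and $\rho\le1$,

$$E\big(\phi(V_{it})\mid\mathcal G_{t-1}\big)\le\sum_jG_{ij}\phi(V_{j,t-1})+C(1+u^2/\Delta^2).$$

By induction and Jensen's inequality, $\phi(E|V_{it}|)\le CT$. Since $T/\Delta\to\infty$, we have $\phi(\varepsilon T)/T\to\infty$ for every $\varepsilon>0$. Hence $\max_{i,t}E|V_{it}|=o(T)$. It follows that $\|\zeta_{it}\|_2^2=\|\lambda'_{it}-\lambda_{it}\|_1=o(T)$ uniformly, which proves (A-17).

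*Conclusion.* Let $g$ be continuous with compact support. Choose $\Lambda$ so that $h^\top B^\circ h\le\Lambda$ on that support. By (A-18), and since the paths agree up to $T_1$,

$$E\{\mathcal L\,g(B^\circ,H^\circ,\mathcal Z_N)\}-Eg(B^\circ,H^\circ,\mathcal Z_N)\to0 .$$

By (A-19) and the uniform integrability of $\mathcal L$, each limit point satisfies

$$E\big\{\exp(h^\top S_\infty-\tfrac12h^\top B_\infty h)\mid B_\infty,H_\infty,\mathcal Z\big\}=1 .$$

Since $h$ is arbitrary, (3) follows. $\square$

### A.7 Proofs of Theorems 1 and 2

We use one observation throughout. Suppose that $\Gamma$ is nonrandom and

$$\Big(\hat u,\sum_t\hat y_t\hat y_t^\top\Big)\to_d(\mathcal V^{1/2}\zeta,\mathcal V), \tag{A-20}$$

where $\mathcal V\succ0$ and $\zeta$ is standard normal and independent of $\mathcal V$. Then (4)–(5) hold. Indeed, the statistics do not change if the rows of $\mathsf L\Gamma^\top$ are orthonormalized, and the orthonormalized matrices converge along subsequences.

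*Theorem 1 when $T(1-\rho)\to\infty$.* Lemma 1, (A-10) and Lemma A.3 give (A-20) with $\mathcal V=H_\infty^{-1}B_\infty H_\infty^{-1}$.

*Theorem 2.* Let $\mathcal A_t=\sum_{s\le t}\sum_i1/\lambda_{is}$ and $\Xi=\mathcal A_T/N\le T/\beta_0$. By Cauchy–Schwarz,

$$\Big(N\sum_t1/t\Big)^2\le\mathcal A_T\sum_{i,t}\lambda_{it}/t^2=\mathcal A_T\,O_p(N\log T).$$

Hence $\Xi\to_p\infty$. Form $\Gamma$ by placing the row $(1,0,0)/\sqrt{\mathcal A_T}$, indexed by 0, above $\Gamma^\circ$. Then $\|\Gamma\|\le C\Xi^{-1/2}$.

The vectors $n_t=\sum_i\xi_{it}x_{it}/\lambda_{it}^2$ are martingale differences with $E_{t-1}|n_t|^2\le C(\mathcal A_t-\mathcal A_{t-1})$. Take $\varepsilon=\alpha/8$ and the predictable decreasing weights $\omega_t=(1+\mathcal A_t/N)^{-(1+\varepsilon)/2}$. Comparison with an integral gives $E\sum_t\omega_t^2|n_t|^2\le CN$. Doob's inequality and summation by parts then yield

$$\Big|\sum_tn_t\Big|^2+\sum_t|n_t|^2=O_p(\mathcal A_T\,\Xi^\varepsilon).$$

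The intercept score at time $t$ is $\theta_0^\top n_t$, and $\sum_tn_t$ is the first column of $J-H$. So $\Omega^2=O_p(\Xi^\varepsilon)$, and row 0 of $\Gamma(J-H)\Gamma^\top$ is $O_p(\Xi^{(\varepsilon-1)/2})$. Using also $\mathcal A_t-\mathcal A_{t-1}\le CN$, (A-9) and (A-16), we get $\sum_t(\operatorname{tr}\tilde J_t)^2=O_p(\Xi^{\varepsilon-1})$.

Next consider $(\Gamma H\Gamma^\top)_{0j}=\sum_{i,t}z_{it}(\mathcal A_T\lambda_{it})^{-1/2}$, where $z$ corresponds to row $j\in\{1,2\}$. Split the sum according to whether $\lambda_{it}>T\Xi^{-1/2}$:

- Over the pairs where this holds, $\sum(\mathcal A_T\lambda_{it})^{-1}\le\Xi^{-1/2}$.
- Over the other pairs, $\sum z_{it}^2\le\Xi^{-\alpha/4}\sum_{i,t}z_{it}^2(T/\lambda_{it})^{\alpha/2}=O_p(\Xi^{-\alpha/4})$, by (2) and (A-16).

Applying Cauchy–Schwarz to each part,

$$\tilde J=\operatorname{diag}(1,J^\circ)+O_p(\Xi^{-\alpha/8}),\qquad J^\circ=H^\circ+o_p(1).$$

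Lemma A.3 now applies. Since $\Omega\,\Xi^{-\alpha/8}\to_p0$, we may replace $\tilde J$ by $\operatorname{diag}(1,J^\circ)$ in its conclusions. By Lemma 2 and (A-10), coordinates 1 and 2 satisfy (A-20) with $\mathcal V=H_\infty^{-1}B_\infty H_\infty^{-1}$.

If $\mathsf L$ has zero first column, then $\mathsf L\Gamma^\top=(0,\mathsf L\Gamma^{\circ\top})$ is nonrandom and involves only those coordinates. This proves (4)–(5). The rates follow from the form of $\Gamma^\circ$.

*Theorem 1 when $T(1-\rho)=O(1)$.* Take $a=(1,0,0)^\top/\sqrt{N\log T}$. Then $X=X^*$ and $h_t\le C/(t\log T)$, so Lemma A.2 applies. Along a subsequence, $\mathcal A_T/(N\log T)\to_pc_1$ and $a^\top Ba\to_pc_2$ for constants $c_1,c_2$, and $a^\top S\to_dN(0,c_2)$. The constants are positive because $E(1/\lambda_{it})\ge c/t$. We may therefore replace $\mathcal A_T$ by $c_1N\log T$ in $\Gamma$, which makes $\Gamma$ nonrandom.

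We have $\sum_{t>T_1}E(a^\top s_t)^2=O(\log\log T/\log T)$ and $\sum_{t\le T_1}E|s_t^\circ|^2=O(1/\log T)$. Thus $\sum_t(a^\top s_t)s_t^\circ\to_p0$, and $a^\top S=\mathcal Z_N+o_p(1)$ with $\mathcal Z_N=\sum_{t\le T_1}a^\top s_t$. Parts (2) and (3) of Lemma 2 give (A-20) with

$$\mathcal V=\operatorname{diag}\big(c_2/c_1,\ H_\infty^{-1}B_\infty H_\infty^{-1}\big).$$

Every subsequence has a further subsequence in one of the two regimes, so Theorem 1 follows. $\square$

### A.8 Proof of Proposition 4

Suppose the conclusion holds, and let $\mathcal W$ be the statistic (4) with $\mathsf L=I$. Put $\Lambda_t=\sum_i\lambda_{it}$, $\chi_t=\sum_i\xi_{it}$ and $\hat\chi_t=\sum_i(Y_{it}-\lambda_{it}(\hat\theta))=\hat\theta^\top s_t(\hat\theta)$. The score equation gives $\sum_t\hat\chi_t=0$ and $J(\hat\theta)\hat\theta=\sum_{i,t}x_{it}$. Cauchy–Schwarz in the direction $\hat\theta$ then yields

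$$\mathcal W\ge\Big(\sum_t\chi_t\Big)^2\Big/\sum_t\hat\chi_t^2 .$$

Since $W$ is doubly stochastic, $\Lambda_t=N\beta_0+\rho\sum_iY_{i,t-1}$. Hence $E\Lambda_t=N\mu_t$ and $\operatorname{Var}\Lambda_t\le CN\mu_t^2$. Given the past, $\chi_t$ is centered Poisson with parameter $\Lambda_t$.

Let $\sigma^2=N\sum_t\mu_t$ and $w_k=(1-1/\rho)\rho^{-k}$. The second moments decay geometrically in $k$, so in $\ell^1$

$$(\Lambda_{T-k}/\sigma^2)_{k\ge0}\to_p(w_k),\qquad(\chi_{T-k}/\sigma)_{k\ge0}\to_d(\sqrt{w_k}\,\epsilon_k),$$

with independent standard normal $\epsilon_k$.

Consistency gives $\hat\chi_t=\chi_t-\hat c\,\Lambda_t+O_p(N)$, where neither $\hat c$ nor the remainder depends on $t$. Use $\sum_t\hat\chi_t=0$ to eliminate $\hat c$, and note that $NT=o(\sigma)$. The lower bound on $\mathcal W$ then converges in law to $\zeta^2/\mathcal D$, where

$$\zeta=\sum_k\sqrt{w_k}\,\epsilon_k,\qquad\mathcal D=\sum_k(\sqrt{w_k}\,\epsilon_k-w_k\zeta)^2 .$$

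The Gaussian residuals are uncorrelated with $\zeta$, so $\mathcal D$ and $\zeta$ are independent.

We have $\sqrt{\mathcal D}\le2\sum_k\sqrt{w_k}|\epsilon_k|$. Require $|\epsilon_k|\le cx^{-1/2}$ for $k\le C\log x$, and bound the remaining terms by Markov's inequality. This gives $\Pr(\mathcal D<1/x)\ge\exp(-C\log^2x)$ for large $x$. Hence $\Pr(\zeta^2/\mathcal D>x)\ge c\exp(-C\log^2x)$, which exceeds the $\chi^2_3$ tail for large $x$. This is a contradiction. $\square$

### A.9 Proof of Proposition 5

Condition on $\mathcal F_{t-1}$. Each $e_{it}$ is a centered function, with unit variance, of the Gaussian sequence that generates the waiting times at node $i$. Expanding in Hermite polynomials gives

$$R_t=\sum_{k\ge1}\Sigma^{\circ k}\circ\mathcal K_k .$$

Here $\circ$ is the entrywise product and $\mathcal K_k$ is the Gram matrix of the coefficients of degree $k$. The diagonals of the $\mathcal K_k$ sum to one. Hence $|R_{ij,t}|\le|\Sigma_{ij}|$, which is Gebelein's (1941) inequality. By the Schur product theorem, $\Sigma^{\circ k}\circ\mathcal K_k\succeq\kappa\operatorname{diag}(\mathcal K_k)$. This proves (i) and (iii).

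For (ii) we use Theorem 1(i) of Chen, Dafnis and Paouris (2015). If $Z_1,\dots,Z_N$ are jointly Gaussian vectors, each standard normal, with joint covariance at most $\Phi I$, then $E\prod_if_i(Z_i)\le\prod_i\|f_i(Z_i)\|_\Phi$ for all nonnegative measurable $f_i$.

Take $\Phi=\sum_{h\in\mathbb Z}\varphi_{|h|}$. Apply the inequality to the counts truncated at $K$, which depend only on the first $K$ waiting times, and let $K\to\infty$. For $\Phi|v|\le\sqrt{\beta_0}$ this gives

$$E_{t-1}\exp(v^\top e_t)\le\prod_i\big(E_{t-1}\exp(\Phi v_ie_{it})\big)^{1/\Phi}\le\exp(\Phi|v|^2).$$

By scaling, (ii) holds for every $r$. $\square$
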